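\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Patt}{\mathtt{Patt}}
\newcommand{\After}{\mathsf{After}}

\title{Predictive Monitoring against Pattern Languages by Rollback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictive monitor reads one execution of a concurrent program and decides
whether some reordering of it exhibits a bug. Ang and Mathur proved that this
takes one pass, linear time and constant space when reorderings are given by
trace equivalence over a fixed finite alphabet and the bug is a fixed
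generalized pattern language. We give a short, self-contained proof of their
theorem by induction on the pattern. It has one lemma: an execution can be
reordered to contain $ua$ as a subsequence exactly when it contains the letter
$a$ and, after its last $a$ is rolled back, it can be reordered to contain $u$.
A deterministic monitor for $ua$ therefore consists of two copies of the monitor
for $u$ and one set of letters. For a pattern of length $d$ over an alphabet
$\Sigma$, its state has $(2^d-1)|\Sigma|$ bits, whereas the original bound is
factorial in $d$. A separate argument, which the theorem does not need, reduces
this to $O(d\,|\Sigma|\log(d+1))$ bits.
\end{abstract}

\section{Introduction}

A test run of a concurrent program shows only one of its schedules. Suppose that
one thread writes to a buffer and another thread later closes it. The run looks
harmless, but if nothing synchronizes the two operations, another schedule
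closes the buffer first. \emph{Predictive monitoring} aims to report this bug
from the harmless run.

Ang and Mathur~\cite{AM} studied the problem when the permitted reorderings are
those of Mazurkiewicz trace equivalence~\cite{Maz}. They describe bugs by
\emph{patterns}, such as ``close, then write'', that must occur as subsequences.
Their main result~\cite[Theorems 5.1 and 5.2, Corollary 5.1]{AM} is that, over a
fixed finite alphabet, any fixed finite set of patterns can be monitored
predictively by a streaming algorithm in linear time and constant space.

Their proof searches for a tuple of events that witnesses the pattern. In five
lemmas, it characterizes the admissible tuples, tracks causality, and shows that
a maximum partial tuple exists and can be maintained for every order in which
the pattern letters may arrive. The shortest earlier route that we know uses
instead the closure of recognizable trace languages under
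product~\cite{Fli,CP}. Written out, that route needs a factorization lemma for
traces, a nondeterministic automaton that guesses and verifies a factorization,
and determinization.

Our proof is a direct induction. To \emph{roll back} the last $a$ of an
execution is to erase it together with everything that causally follows it.
Rolling back reduces the pattern $ua$ to the pattern $u$, much as in an offline
algorithm of Amarilli and Paperman~\cite{AP}. The observation that makes this
reduction work on a stream is the following: \emph{when a new $a$ arrives, the
rolled-back execution is just the execution read so far}. So we run the monitor
for $u$ twice, on the real execution and on the rolled-back one, and at each $a$
we overwrite the second state with the first. The proof uses only the definition
of trace equivalence. It covers every independence relation and every pattern,
including patterns with repeated letters.

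Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} contains the
entire proof. Section~\ref{sec:poly} is a supplement that gives a monitor whose
space is polynomial in the pattern length. Section~\ref{sec:related} compares
the arguments with earlier ones, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Executions and Trace Equivalence.}
A \emph{concurrent alphabet} $(\Sigma,\I)$ is a finite set $\Sigma$ with an
irreflexive symmetric relation $\I$. Letters $a,b$ are \emph{independent} if
$(a,b)\in\I$ and \emph{dependent} otherwise; thus every letter depends on
itself. An \emph{execution} is a word $w\in\Sigma^*$. Its \emph{events} are its
letter occurrences, and two events are dependent if their labels are. A
\emph{swap} exchanges two adjacent independent events, and $w\equiv w'$ means
that a sequence of swaps turns $w$ into $w'$. Events keep their identities along
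such a sequence, and two dependent events never change their relative order.

\paragraph{Pattern Languages.}
For $u=a_1\cdots a_d$ with $d\ge0$, the \emph{pattern language}
$\Patt_u=\Sigma^*a_1\Sigma^*\cdots a_d\Sigma^*$ consists of the words that
\emph{contain} $u$, by which we always mean as a subsequence. A
\emph{generalized pattern language} is a finite union of languages of the forms
$\Patt_u$, $\{\varepsilon\}$ and $\varnothing$.

\paragraph{Predictive Trace Monitoring.}
For fixed $(\Sigma,\I)$ and $L\subseteq\Sigma^*$, this is the problem of
deciding, given $w$, whether $w\equiv w'$ for some $w'\in L$. When the answer
for $L=\Patt_u$ is yes, we say that $w$ \emph{matches} $u$. A streaming
algorithm reads $w$ once, from left to right. Our space bounds exclude the
read-only pattern and table of $\I$, and a table lookup takes unit time.

\section{Predictive Monitoring by Rollback}\label{sec:main}

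We first show how to remove the last letter of a pattern, and then turn this
step into a monitor.

\subsection{Shortening the Pattern}

\begin{definition}[Rollback]\label{def:rollback}
Let $w\in\Sigma^*$ and $a\in\Sigma$. Mark the last $a$ in $w$, if there is one.
Continuing to the right, mark each event that depends on an event already
marked. The \emph{rollback} $w\ominus a$ is $w$ with the marked events erased,
and $\After_a(w)$ is the set of labels of the marked events.
\end{definition}

\begin{lemma}\label{lem:rollback}
Let $w,u\in\Sigma^*$ and $a\in\Sigma$. Then $w$ matches $ua$ if and only if
$\After_a(w)\ne\varnothing$ and $w\ominus a$ matches $u$.
\end{lemma}

\begin{proof}
If $a$ does not occur in $w$, both sides are false. Otherwise
$\After_a(w)\neq\varnothing$; let $e$ be the last $a$ in $w$.

($\Leftarrow$) Each unmarked event is independent of all marked events to its
left. Moving the unmarked events past them, leftmost first, gives
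$w\equiv(w\ominus a)\,a\,y$ for some word $y$. Now reorder the prefix
$w\ominus a$ so that it contains $u$.

($\Rightarrow$) Take a sequence of swaps from $w$ to a word $w'$ that contains
$ua$. Dependent events keep their order, so in $w'$ the event $e$ is still the
last $a$, and $u$ occurs strictly before $e$. For the same reason, every marked
event other than $e$ still follows the event that caused it to be marked, so $e$
is the first marked event of $w'$. Hence this occurrence of $u$ is unmarked.
Erase the marked events from every word of the sequence. Each swap remains a
swap or has no effect, so we obtain a sequence of swaps from $w\ominus a$ to a
word that contains $u$.
\end{proof}

\subsection{The Monitor}

We define a deterministic finite automaton $\M_u$ by induction on $u$. The
automaton $\M_\varepsilon$ has a single state, which is accepting. Given
$\M_u=(Q,q_0,\delta,F)$, the automaton $\M_{ua}$ has state set
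$Q\times Q\times2^\Sigma$ and starts in $(q_0,q_0,\varnothing)$. On a letter $c$
it moves from $(p,q,A)$ to $(\delta(p,c),q',A')$, where
\begin{equation}\label{eq:step}
(q',A')=
\begin{cases}
(p,\ \{a\}) & \text{if } c=a,\\
(q,\ A\cup\{c\}) & \text{if $c\ne a$ and $c$ depends on a letter of $A$},\\
(\delta(q,c),\ A) & \text{otherwise}.
\end{cases}
\end{equation}
The state $(p,q,A)$ is accepting if $A\ne\varnothing$ and $q\in F$.

\begin{theorem}[Correctness]\label{thm:correct}
For all $u,w\in\Sigma^*$, the automaton $\M_u$ accepts $w$ if and only if $w$
matches $u$.
\end{theorem}

\begin{proof}
Every word matches $\varepsilon$. Assume the statement for $u$. We claim that
after reading $w$, the automaton $\M_{ua}$ is in the state
\[
\bigl(\delta(q_0,w),\ \delta(q_0,w\ominus a),\ \After_a(w)\bigr).
\]
This holds for $w=\varepsilon$. When $c$ is appended to $w$, the three cases of
\eqref{eq:step} follow Definition~\ref{def:rollback}. In the first, the new
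event becomes the only marked one, and the rollback is $w$. In the second, it
joins the marked events, and the rollback is unchanged. In the third, it is
unmarked and is appended to the rollback. This proves the claim, and
Lemma~\ref{lem:rollback} gives the statement for $ua$.
\end{proof}

\begin{theorem}[Complexity]\label{thm:complexity}
If $|u|=d$, a state of $\M_u$ occupies $(2^d-1)|\Sigma|$ bits, and a transition
can be computed in time $O(2^d|\Sigma|)$.
\end{theorem}

\begin{proof}
A state consists of $s_d$ subsets of $\Sigma$, where $s_0=0$ and
$s_d=2s_{d-1}+1$. Thus $s_d=2^d-1$. Evaluate \eqref{eq:step} recursively,
updating $p$ last. Each set is then overwritten, updated after one dependence
test, or left alone, at a cost of $O(|\Sigma|)$.
\end{proof}

\begin{corollary}[Ang and Mathur~\cite{AM}]\label{cor:main}
For every fixed concurrent alphabet and every fixed generalized pattern language
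$L$, a deterministic streaming algorithm solves predictive trace monitoring
against $L$ in linear time and constant space.
\end{corollary}

\begin{proof}
Run one monitor for each term of the union, and accept if any of them does. For
$\Patt_u$ use $\M_u$. For $\{\varepsilon\}$ test whether the input is empty, and
for $\varnothing$ reject.
\end{proof}

This completes the proof of the main theorem. Since $\M_u$ gives the correct
answer on every prefix, it also reports a match at the earliest possible event.

\begin{example}
Let $a$ and $b$ be independent, let $c$ depend on both, and consider the pattern
$ab$. We have $ba\ominus b=a$, so $ba$ matches. We have
$bca\ominus b=\varepsilon$, so $bca$ does not. One more $b$ gives
$bcab\ominus b=bca$, so $bcab$ matches. The new $b$ has restored the three
erased events. The monitor need not remember them, because its first component
has already read them.
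\end{example}

\section{A Monitor for Long Patterns}\label{sec:poly}

The state of $\M_u$ doubles with each letter of $u$. A different monitor avoids
this growth. Nothing in Section~\ref{sec:main} depends on it, and the two lemmas
below are proved in Appendix~\ref{app:poly}. Fix $u=a_1\cdots a_d$ with $d\ge1$.
The indices $j,k$ range over $\{1,\dots,d\}$.

\begin{definition}[Schedule]
Let $h$ assign a \emph{level} in $\{0,\dots,d\}$ to each event of $w$. An event
\emph{serves} $k$ if its label is $a_k$ and its level is at least $k$; the map
$h$ serves $k$ if some event does. We call $h$ a \emph{schedule} if
\begin{itemize}
\item[(S1)] $h(e)\le h(f)$ whenever $e$ precedes $f$ and the two are dependent,
and
\item[(S2)] for every $k$, each event with label $a_k$ and level greater than
$k$ is preceded by an event that serves $k$.
\end{itemize}
\end{definition}

The pointwise maximum of schedules is a schedule. This allows each position of
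the pattern to have a witness of its own.

\begin{lemma}\label{lem:schedule}
An execution $w$ matches $u$ if and only if, for each $j$, some schedule of $w$
serves $j$.
\end{lemma}

The \emph{profile} $P_h$ of a schedule maps each letter to the largest level of
an event with that label, or to $0$ if there is none. We order vectors
$\Sigma\to\{0,\dots,d,\infty\}$ pointwise and write $\sqcup$ for their pointwise
maximum, the empty maximum being zero. Let $\top$ be the vector with all entries
$\infty$, and let $[c\mapsto m]$ have entry $m$ at $c$ and $0$ elsewhere.

The monitor stores vectors $H_1,\dots,H_d$, all initially $\top$. On a letter
$c$ it replaces them simultaneously by
\begin{equation}\label{eq:poly}
H_j'=[c\mapsto m_j]\sqcup\bigsqcup_{k\in R_j}H_k,
\qquad\text{where}\quad
m_j=\begin{cases}
j & \text{if } a_j=c,\\
\max\{H_j(b)\mid b\text{ depends on }c\} & \text{if } a_j\ne c,
\end{cases}
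\end{equation}
and $R_j$ consists of all $k<m_j$ with $a_k=c$, together with $j$ if $a_j\ne c$.
It accepts if no $H_j$ equals $\top$.

\begin{lemma}[Least Profiles]\label{lem:least}
After $w$ is read, the following hold for each $j$.
\begin{itemize}
\item[(a)] Every schedule $h$ of $w$ that serves $j$ has $P_h\ge H_j$.
\item[(b)] If $H_j\ne\top$, then $H_j$ is the profile of a schedule of $w$ that
serves $j$ and has no level above $j$.
\end{itemize}
\end{lemma}

\begin{theorem}
For every concurrent alphabet $(\Sigma,\I)$ and pattern $u$ of length $d\ge1$,
this monitor accepts exactly the executions that match $u$. It stores
$O(d\,|\Sigma|\log(d+1))$ bits and performs $O(d\,|\Sigma|)$ operations on
vector entries per event.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:least}, $H_j\ne\top$ exactly when some schedule serves $j$, so
Lemma~\ref{lem:schedule} gives correctness. For the bounds, first compute the
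running maxima $\bigsqcup\{H_k\mid k<m,\ a_k=c\}$ for $m=1,\dots,d+1$. Each
$H_j'$ then takes $O(|\Sigma|)$ operations. We use $O(d)$ vectors, and each
entry has $d+2$ possible values.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Predictive Monitoring.}
Bertoni, Mauri and Sabadini~\cite{BMS} solve the problem for a fixed regular
language in time $O(n^\alpha)$, where $n=|w|$ and $\alpha$ is the largest number
of pairwise independent letters. Besides Corollary~\ref{cor:main}, Ang and
Mathur~\cite{AM} give a conditional lower bound for general regular languages,
a vector clock implementation and experiments. We do not revisit those
contributions. For a pattern of $d$ distinct letters, their table has at least
$d!$ possible keys, each holding a tuple of subsets of $\Sigma$. The monitor
$\M_u$ holds $2^d-1$ such subsets in total.

\paragraph{Regularity of Trace Closures.}
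Without explicit bounds, Corollary~\ref{cor:main} says that the trace closure of
$L$ is regular, and several older and more general theorems imply this. The
language $\Patt_u$ is a product of the trace-closed languages
$\Sigma^*a_i\Sigma^*$, so the product theorem of Fliess~\cite{Fli} and Cori and
Perrin~\cite{CP} applies. The usual automaton for it guesses a factor for each
event and records the letters of each factor to check the guess. Direct
determinization then gives a space bound exponential in $|\Sigma|$. In our
proof the last $a$ determines the factorization, which removes the guess, its
verification and the determinization. Regularity also follows from
Ochma\'nski's theorem~\cite{Och}, for which Maarand and Uustalu~\cite{MU} give
derivative constructions, and from the closure of alphabetic pattern constraints
under commutation~\cite{BMT,CHM}.

\paragraph{Sources of the Ideas.}
The closest precedent that we know for Lemma~\ref{lem:rollback} is the proof of
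Amarilli and Paperman~\cite[Theorem 4.3]{AP} that one can decide in
nondeterministic logarithmic space whether a labelled acyclic graph has a
topological sort in a fixed language $A_0^*a_1A_1^*\cdots a_dA_d^*$. They guess
the matched vertices and recurse after removing a final part of the graph that
includes the last of them and its descendants. The set $\After_a(w)$ is the
\emph{after set} of the last $a$, as used in~\cite{AM} following~\cite{KMV}.
Rollback is a standard operation in distributed checkpointing~\cite{Wang}. Our
contribution in Section~\ref{sec:main} is the two-copy recursion
\eqref{eq:step}, for which we know no earlier source.

In Section~\ref{sec:poly}, condition (S1) is the classical description of a
trace factorization; Farzan and Mathur~\cite{FM} use a similar decomposition
into slices for reads-from equivalence. Closure of witnesses under maximum
appears, for tuples, in~\cite[Lemma 5.4]{AM}. The update \eqref{eq:poly} was
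suggested by reachability in rollback-dependency graphs~\cite{Wang} and by the
graph summaries used to monitor atomicity~\cite{FMad}.

\section{Conclusions}\label{sec:concl}

Constant-space predictive trace monitoring against a fixed generalized pattern
language follows from one lemma about rolling back the last occurrence of a
letter. The induction yields a deterministic monitor directly, with space linear
in the alphabet. A second construction makes the space polynomial in the pattern
length as well. We have not implemented either monitor, and comparing them
experimentally with the vector clock algorithm of~\cite{AM} remains to be done.

\appendix

\section{Proofs from Section~\ref{sec:poly}}\label{app:poly}

The zero map is a schedule, and so is the restriction of a schedule to a prefix.
The maximum of two schedules clearly satisfies (S1). It satisfies (S2) because a
level greater than $k$ comes from one of the two, and that schedule supplies the
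earlier event. The maximum serves every index that either schedule serves, and
its profile is the maximum of the two profiles.

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
($\Rightarrow$) Let the events $e_1,\dots,e_d$ spell $u$ in some $w'\equiv w$.
Let $h(f)$ be the number of these events at or before $f$ in $w'$. Dependent
events have the same order in $w$ and $w'$, which gives (S1). Each $e_k$ serves
$k$. An event with label $a_k$ and level greater than $k$ follows $e_k$ in $w'$,
and hence in $w$, which gives (S2).

($\Leftarrow$) The maximum $h$ of the given schedules serves every $k$. By (S2),
the first event $e_k$ that serves $k$ has level exactly $k$. Bubble-sort $w$ by
level. This exchanges only pairs whose levels strictly decrease in the order of
$w$, and these are independent by (S1). The sorted word is therefore equivalent
to $w$, and it contains $e_1,\dots,e_d$ in this order.
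\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:least}]
We use induction on $w$. Both statements are vacuous for $w=\varepsilon$. Assume
them for $w$ and all indices, append an event $f$ with label $c$, and fix $j$.

(a) Let $h'$ be a schedule of $wc$ that serves $j$, and let $h$ be its
restriction to $w$. If $a_j=c$, the event that serves $j$ is $f$ or an earlier
$c$, so $h'(f)\ge j=m_j$ by (S1). If $a_j\ne c$, then $h$ serves $j$, so
$P_h\ge H_j$, and again $h'(f)\ge m_j$ by (S1). By (S2) at $f$, the schedule $h$
serves every $k<m_j$ with $a_k=c$. It thus serves every $k\in R_j$, and the
induction hypothesis gives
\[
P_{h'}=[c\mapsto h'(f)]\sqcup P_h\ \ge\ H_j'.
\]

(b) Suppose that $H_j'\ne\top$. Then $H_k\ne\top$ for each $k\in R_j$; let $h_k$
be the schedule of $w$ given by (b). We have $m_j\le j$: this is immediate if
$a_j=c$, and otherwise $j\in R_j$ and $h_j$ has no level above $j$. Define $h'$
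on $w$ as the maximum of the $h_k$ for $k\in R_j$, and put $h'(f)=m_j$. Then
$h'$ has profile $H_j'$ and no level above $j$. It serves $j$, through $f$ if
$a_j=c$ and through $h_j$ otherwise.

It remains to check (S1) and (S2) at $f$. For $k\in R_j$ with $k<m_j$, all
levels of $h_k$ are below $m_j$. The only other possible member of $R_j$ is $j$,
when $a_j\ne c$, and by the definition of $m_j$ the schedule $h_j$ gives level
at most $m_j$ to every event dependent on $f$. This proves (S1). Finally, every
$k<m_j$ with $a_k=c$ lies in $R_j$, so an event of $w$ serves it. This proves
(S2).
\end{proof}

\end{document}
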